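# A Short Proof of the CVaR Portfolio Theorem for Influence Spread

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ohsaka and Yoshida showed how to compute a portfolio over seed sets whose conditional value at risk (CVaR) is within $1/e+\epsilon$ of the optimum. We give a short proof of their theorem. Our algorithm gives each sampled cascade a random head start and repeatedly runs the greedy algorithm on the samples that are furthest behind. The analysis consists of one pointwise inequality and Hoeffding's bound. For every fixed significance level, it gives the stronger guarantee $(1-1/e)\mathrm{OPT}-\epsilon$ within the original running time. Separately, we show that the running time must depend on the significance level unless NP = RP.

## 1. INTRODUCTION

In viral marketing, an advertiser persuades a few members of a social network and relies on them to persuade the rest. *Influence maximization* [8] asks for $k$ seeds whose cascade is largest on average, and the greedy algorithm solves it within a factor of $1-1/e$.

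A large average does not protect against a failed campaign. A cautious advertiser may prefer to maximize the *conditional value at risk* (CVaR), the average over the worst $\alpha$-fraction of outcomes. Ohsaka and Yoshida [11] studied this objective for *portfolios*, that is, convex combinations of seed sets. Their main theorem [11, Theorem 5.1] achieves additive error $1/e+\epsilon$ with probability $1-\delta$. On a digraph with $n$ vertices and $m$ edges, the time bound is
$$O\Big(\frac{knms}{\epsilon^2}\Big),\qquad s=\widetilde O\Big(\frac1{\epsilon^2}\Big(\frac{k}{\epsilon^2}\log\frac nk+\log\frac1\delta\Big)\Big).\tag{1}$$
Their proof goes through convergence of the empirical CVaR, an exponentially large linear program, binary search, multiplicative weights, and an approximate feasibility oracle.

### 1.1 Our contributions

We prove this theorem without those five steps. The idea is that on *every* event of probability $\alpha$, some seed set has a conditional mean at least as large as the optimal CVaR. We therefore take the event on which the current portfolio does worst, and add a seed set that does well on it. The addition could change which outcomes are worst, but a random head start spreads the outcomes out so that this effect is small. The CVaR then grows by a fixed amount in every round.

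Besides the standard formula for CVaR, the proof uses only the greedy guarantee and Hoeffding's inequality.

Bound (1) does not display $\alpha$. We read it as a bound for each fixed $\alpha$, as is done explicitly in the later work [16], and we make our own dependence on $\alpha$ explicit. We do not prove (1) with constants independent of $\alpha$. In fact, we show that such a bound would imply NP = RP.

### 1.2 Organization

Section 2 reviews earlier work, and Section 3 fixes notation. Sections 4 and 5 contain the whole proof of the theorem. Section 6, which that proof does not use, concerns the dependence on $\alpha$. Section 7 concludes.

## 2. RELATED WORK

Maehara [9] showed that the best CVaR of a single set is hard to approximate for stochastic submodular functions. This motivated the portfolios of [11]. From [11] we keep the plan of sampling once, averaging greedy solutions, and taking a union bound over the possible outputs.

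The closest work is that of Wilder [18], to whom the ratio $1-1/e$ for portfolios is due. He smooths CVaR by averaging its threshold over an interval, and our head start is the same smoothing written as a random variable. His proof runs a Frank–Wolfe method on a continuous relaxation and then rounds. Soma and Yoshida [16] gave an online version. We need no relaxation, gradient estimate, or rounding.

Chen *et al.* [3] reduced worst-case optimization to an approximate oracle for expectations by no-regret learning. Soft-margin boosting [15, 17] treats the average of the worst samples in a similar way, and Zhai *et al.* [19] related it to CVaR. One could assemble another proof along these lines from the dual form of CVaR, a regret bound over capped distributions, and uniform convergence of the empirical CVaR. We use only the easy half of the duality, and we never compute weights or estimate a CVaR.

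Our rule for selecting samples is an instance of follow-the-perturbed-leader [7], which Ben-Tal *et al.* [2] applied to robust optimization. The view of perturbation as smoothing appears in [1], and our progress argument is akin to that of the hard-core lemma [6]. The general bound of [7] would make the number of rounds grow with the number of samples. We avoid this by measuring progress under the true distribution, where the perturbation is a single real random variable.

## 3. PRELIMINARIES

We write $[s]=\{1,\dots,s\}$ and $x_+=\max\{x,0\}$. The indicator of an event $A$ is $\mathbf 1_A$. Hoeffding's inequality [4] says that the average of $s$ independent copies of a $[0,1]$-valued random variable differs from its mean by more than $\eta$ with probability at most $2e^{-2s\eta^2}$.

### 3.1 Conditional value at risk

For a bounded random variable $Z$ and $\alpha\in(0,1)$, we use the formula of Rockafellar and Uryasev [12, 13], which may be taken as the definition:
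$$\mathrm{CVaR}_\alpha(Z)=\max_{\tau\in\mathbb R}\Big\{\tau-\frac1\alpha\mathbf E[(\tau-Z)_+]\Big\}.\tag{2}$$
It shows that CVaR is monotone in $Z$, that $\mathrm{CVaR}_\alpha(0)=0$, and that $\mathrm{CVaR}_\alpha(a+bZ)=a+b\,\mathrm{CVaR}_\alpha(Z)$ for $b>0$. Since $(\tau-Z)_+\ge(\tau-Z)\mathbf 1_A$, it also gives
$$\mathrm{CVaR}_\alpha(Z)\le \mathbf E[Z\mid A]\qquad\text{whenever }\Pr[A]=\alpha.\tag{3}$$

### 3.2 Influence spread and the greedy algorithm

Let $G=(V,E)$ be a digraph with $n$ vertices, $m\ge1$ edges, and edge probabilities $p_e$. In the independent cascade model, each edge $e$ is *live* independently with probability $p_e$ [8]. Let $X_S\in[0,1]$ be the fraction of vertices reachable from $S\subseteq V$ along live edges. As in [11, Section 5.2], all entries of $\boldsymbol X=(X_S)_S$ are read from the same live edges. Note that $X_V=1$.

For each outcome, $S\mapsto X_S$ is a coverage function. Hence any nonnegative combination $g$ of such functions is monotone and submodular, with $g(\emptyset)=0$. The *greedy algorithm* adds a vertex of largest marginal gain $k$ times. Its output has value at least $(1-1/e)\max_{|S|=k}g(S)$ [10].

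### 3.3 Portfolios

A *seed set* is a subset of $V$ of size $k$. A *portfolio* $\boldsymbol\pi$ is a probability distribution over seed sets, and its return is $\langle\boldsymbol\pi,\boldsymbol X\rangle=\sum_S\pi_SX_S$. We put
$$\gamma^*=\max_{\boldsymbol\pi}\mathrm{CVaR}_\alpha(\langle\boldsymbol\pi,\boldsymbol X\rangle),\qquad M=\binom nk+1.$$

## 4. APPROXIMATION OF A TAIL BY AN EMPIRICAL TAIL

In this section, we show that the lowest $\alpha$-fraction of a sample represents the lowest $\alpha$-fraction of the distribution.

**Lemma 4.1.** *Let $Y$ be a random variable, possibly dependent on $\boldsymbol X$, and suppose that $A=\{Y\le\tau\}$ has probability $\alpha$. Take $s\ge12/(\alpha\epsilon)$ independent copies $(\boldsymbol X^i,Y^i)$ of $(\boldsymbol X,Y)$. Let $I$ consist of the $\lceil\alpha s\rceil$ indices with the smallest $Y^i$, with ties broken by index. Then, with probability at least $1-2Me^{-s\alpha^2\epsilon^2/72}$, every seed set $S$ satisfies*
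$$\Big|\frac1{\alpha s}\sum_{i\in I}X^i_S-\mathbf E[X_S\mid A]\Big|\le\frac\epsilon4.$$

*Proof.* Let $\eta=\alpha\epsilon/12$ and $J=\{i:Y^i\le\tau\}$. Apply Hoeffding's inequality to $X_S\mathbf 1_A$ for every seed set $S$ and for $S=V$. With the stated probability, all these sets satisfy
$$\Big|\sum_{i\in J}X_S^i-\alpha s\,\mathbf E[X_S\mid A]\Big|\le\eta s.$$
The case $S=V$ says that $\big||J|-\alpha s\big|\le\eta s$. One of $I$ and $J$ contains the other, so they differ in at most $\eta s+1\le2\eta s$ indices. Replacing $J$ by $I$ thus leaves an error of at most $3\eta s=\alpha s\cdot\epsilon/4$. $\square$

## 5. PORTFOLIO OPTIMIZATION WITH A RANDOM HEAD START

In this section, we prove the following.

**Theorem 5.1.** *Given $G$, $k$, and $\alpha,\epsilon,\delta\in(0,1)$, one can compute a portfolio $\boldsymbol\pi$ that, with probability at least $1-\delta$, satisfies*
$$\mathrm{CVaR}_\alpha(\langle\boldsymbol\pi,\boldsymbol X\rangle)\ \ge\ (1-1/e)\gamma^*-\epsilon\ \ge\ \gamma^*-1/e-\epsilon.$$
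*The time required is*
$$O\Big(\frac{knms}{\alpha\epsilon^2}\Big),\qquad\text{where}\quad s=O\Big(\frac1{\alpha^2\epsilon^2}\Big(\frac k{\alpha\epsilon^2}\log\frac nk+\log\frac1\delta\Big)\Big).$$

The second inequality holds because $\gamma^*\le1$. For fixed $\alpha$, the time bound is (1) without its hidden logarithmic factors. Arithmetic operations and draws of uniform reals count as single steps.

### 5.1 Progress in one round

**Lemma 5.2.** *Let $Y$ be a bounded random variable with density at most $1/B$, and suppose that $A=\{Y\le\tau\}$ has probability $\alpha$. Then every random variable $Z\in[0,1]$, possibly dependent on $Y$, satisfies*
$$\mathrm{CVaR}_\alpha(Y+Z)\ge\mathrm{CVaR}_\alpha(Y)+\mathbf E[Z\mid A]-\frac1{\alpha B}.$$

*Proof.* We have, pointwise,
$$(\tau-Y-Z)_+\le(\tau-Y-Z)\mathbf 1_A+\mathbf 1_{\{\tau-1<Y\le\tau\}}.$$
Indeed, the two sides are equal if $Y>\tau$ or $Y\le\tau-1$, and otherwise $\tau-Y-Z\ge-1$. The last indicator has mean at most $1/B$. Using this $\tau$ in (2) gives
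$$\mathrm{CVaR}_\alpha(Y+Z)\ge\mathbf E[Y\mid A]+\mathbf E[Z\mid A]-\frac1{\alpha B},$$
and $\mathbf E[Y\mid A]\ge\mathrm{CVaR}_\alpha(Y)$ by (3). $\square$

### 5.2 Our algorithm

Set
$$B=\frac4{\alpha\epsilon},\qquad T=\Big\lceil\frac{4B}\epsilon\Big\rceil,\qquad s=\Big\lceil\frac{72}{\alpha^2\epsilon^2}\ln\frac{2M^T}\delta\Big\rceil.$$

**Algorithm 1**

1. Sample $s$ independent sets of live edges. They implicitly define $\boldsymbol X^1,\dots,\boldsymbol X^s$.
2. Give each $i\in[s]$ an independent initial score, uniform in $[0,B]$.
3. For $t=1,\dots,T$:
   - Let $I_t$ consist of the $\lceil\alpha s\rceil$ indices of lowest score, with ties broken by index.
   - Let $S_t$ be the greedy solution for $g_t(S)=\frac1{\alpha s}\sum_{i\in I_t}X^i_S$.
   - Add $X^i_{S_t}$ to the score of every $i\in[s]$.
4. Return the portfolio $\boldsymbol\pi$ that gives weight $1/T$ to each of $S_1,\dots,S_T$, counted with multiplicity.

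*Proof of Theorem 5.1.* If $k\ge(1-1/e)n$, any seed set will do, because $X_S\ge k/n$. Otherwise, we run Algorithm 1.

Let $U$ be uniform in $[0,B]$ and independent of $\boldsymbol X$. For any fixed sequence $\sigma$ of seed sets, the variable $Y_\sigma=U+\sum_jX_{\sigma_j}$ has density at most $1/B$. Hence some event $A_\sigma=\{Y_\sigma\le\tau_\sigma\}$ has probability exactly $\alpha$.

Steps 1 and 2 draw $s$ independent copies of $(\boldsymbol X,U)$. There are at most $M^{T-1}$ sequences $\sigma$ of length less than $T$. By the choice of $s$, with probability at least $1-\delta$ the conclusion of Lemma 4.1 holds for all the corresponding $Y_\sigma$ at once. Fix such a sample. This fixes $S_1,\dots,S_T$, and all expectations below are over a fresh $(\boldsymbol X,U)$.

Write $Y_t=U+X_{S_1}+\dots+X_{S_t}$. Consider round $t$, and let $A=A_{(S_1,\dots,S_{t-1})}$. The current scores are the sampled values of $Y_{t-1}$, so $g_t(S)$ is within $\epsilon/4$ of $\mathbf E[X_S\mid A]$ for every seed set $S$. Applying (3) to an optimal portfolio $\boldsymbol\pi^*$ gives
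$$\gamma^*\le\sum_S\pi^*_S\,\mathbf E[X_S\mid A]\le\max_{|S|=k}g_t(S)+\frac\epsilon4.$$
By the greedy guarantee,
$$\mathbf E[X_{S_t}\mid A]\ge g_t(S_t)-\frac\epsilon4\ge(1-1/e)\gamma^*-\frac\epsilon2.$$
Since $1/(\alpha B)=\epsilon/4$, Lemma 5.2 yields
$$\mathrm{CVaR}_\alpha(Y_t)\ge\mathrm{CVaR}_\alpha(Y_{t-1})+(1-1/e)\gamma^*-\frac{3\epsilon}4.$$
Summing over $t$, and using $Y_0\ge0$ and $Y_T\le B+T\langle\boldsymbol\pi,\boldsymbol X\rangle$, we obtain
$$\mathrm{CVaR}_\alpha(\langle\boldsymbol\pi,\boldsymbol X\rangle)\ge(1-1/e)\gamma^*-\frac{3\epsilon}4-\frac BT\ge(1-1/e)\gamma^*-\epsilon.$$

Each round finds $I_t$ by linear-time selection and computes at most $kn$ marginal gains. A marginal gain costs one graph search per sample, so a round takes $O(knms)$ time. Finally, $T=O(1/(\alpha\epsilon^2))$, and $\ln M=O(k\log(n/k))$ because $k<(1-1/e)n$. This gives the stated bounds. $\square$

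## 6. DEPENDENCE ON THE SIGNIFICANCE LEVEL

In this section, we justify our reading of (1). The constant in the sampling lemma of [11] (Lemma 4.1 there) already has to depend on $\alpha$. To see this, let $Z$ be $0$ with probability $\alpha$ and $1$ otherwise. Its CVaR is $0$, but a sample of size at most $1/(2\alpha)$ has empirical CVaR $1$ with probability at least $1/2$. The next theorem shows that a different algorithm would not help.

**Theorem 6.1.** *Let $k=1$. Suppose that a randomized algorithm, given $G$, $\alpha$, and $\delta$, finds a portfolio of CVaR at least $\gamma^*-1/e-1/20$ with probability at least $1-\delta$, in time polynomial in the binary length of its input. Then NP = RP.*

We reduce from the independent set problem. Fix $1\le h<N$, and call a graph on $[N]$ *positive* if it has an independent set of size $h$. Loops are allowed, and a vertex with a loop belongs to no independent set. Given two graphs $H_0,H_1$ on $[N]$, we build an instance that picks out the positive one if exactly one is positive.

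Let $\beta=1/(100N)$. We use a $d$-regular multigraph on a set $W$ of size $r=N^{O(1)}$, where $r\ge2d^2/\beta$, with the following property:

$(\star)$ If $P\subseteq W$ and $|P|\ge\beta r$, then fewer than $\beta r$ vertices have no neighbor in $P$.

For every square $r$, there is an explicit $8$-regular multigraph on $r$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [5, Section 8]. Take its $j$-th power, where $j$ is least with $(5\sqrt2/8)^j<\beta$. This has degree $d=8^j=N^{O(1)}$ and eigenvalue bound $\lambda<\beta d$, regardless of $r$. The mixing lemma $\big|e(P,Q)-d|P||Q|/r\big|\le\lambda\sqrt{|P||Q|}$ [5, Lemma 2.5] then gives $(\star)$.

The digraph $G$ has a *block* $D_x$ of $2(2N+1)/\beta$ vertices for each $x\in W$. It also has two disjoint *gadgets*, one for each $H_i$, attached to the same blocks. The gadget for $H_i$ is as follows.

- Its vertices are $a_x$, $(v,x)^-$, and $(v,x)^+$, for $v\in[N]$ and $x\in W$.
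- It has the *links* $(v,x)^-\to(v,x)^+$. Each fails to be live with probability $q=\beta2^{-2Nr}$.
- For each ordered pair of neighbors $x,y\in W$ and each $v\in[N]$, it has edges of probability $1$ from $a_x$ to $(v,y)^-$, from $(v,x)^+$ to all of $D_y$, and from $(v,x)^+$ to $(u,y)^-$ for every neighbor $u$ of $v$ in $H_i$.

The gadgets together contain at most $\beta n$ vertices. We set $b=(N-h)r$ and $\alpha=q^b$. The instance has polynomial length.

**Lemma 6.2.** *If $H_1$ is positive and $H_0$ is not, then every portfolio of CVaR at least $\gamma^*-1/e-1/20$ puts weight $w>1/2$ on the gadget for $H_0$.*

*Proof.* We first bound the CVaR of the portfolio from above. Fix an independent set of size $h$ in $H_1$. Let $A$ be the event that, in the gadget for $H_1$, all $b$ links $(v,x)$ with $v$ outside this set fail. Then $\Pr[A]=\alpha$. On $A$, no live path in this gadget uses two links, so each of its vertices reaches at most $d+d^2\le\beta r$ blocks. Block vertices reach only themselves. Thus every seed outside the gadget for $H_0$ has return at most $2\beta$ on $A$. By (3), the CVaR is at most $w+2\beta$.

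We next bound $\gamma^*$ from below. Suppose that at most $b$ links fail, so that at least $hr$ links are live in the gadget for $H_0$. In that gadget, let $W_v$ be the set of $x$ for which link $(v,x)$ is live. At least $h$ vertices $v$ have $|W_v|\ge r/N=100\beta r$, since otherwise $\sum_v|W_v|<(h-1)r+r$. As $H_0$ is not positive, two of them, $u$ and $v$ (possibly equal), are adjacent.

Partition $W_u$ into classes according to mutual reachability of the vertices $(u,x)^-$. Two elements with a common neighbor in $W_v$ lie in the same class. If all classes had size less than $\beta r$, we could group them into two disjoint sets, each of size at least $\beta r$. By $(\star)$, some element of $W_v$ would have a neighbor in both, a contradiction. Hence some class $K$ has size at least $\beta r$.

Now $a_x$ reaches $D_y$ whenever both $x$ and $y$ have neighbors in $K$. By $(\star)$, the uniform portfolio on the vertices $a_x$ of this gadget has return at least $(1-\beta)^3\ge1-3\beta$. More than $b$ links fail with probability at most $2^{2Nr}q^{b+1}=\beta\alpha$. Taking $\tau=1-3\beta$ in (2) therefore gives $\gamma^*\ge1-4\beta$.

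Together, the two bounds give $w\ge1-1/e-1/20-6\beta>1/2$. $\square$

*Proof of Theorem 6.1.* We use self-reduction, as in Selman's argument for P-selective sets [14]. Given $H$, repeat the following while some edge $uv$ joins two loopless vertices. Form $H_0$ and $H_1$ by adding a loop at $u$ and at $v$, respectively. Run the assumed algorithm on the resulting instance with $\delta=1/(2N)$. Replace $H$ by the graph whose gadget receives less weight, breaking ties arbitrarily.

If $H$ is positive, then so is at least one of $H_0,H_1$. By Lemma 6.2 and symmetry, a successful run keeps a positive graph. After at most $N$ steps, the loopless vertices form an independent set of the original graph, and we accept if there are at least $h$ of them. Positive inputs are accepted with probability at least $1/2$, and other inputs are never accepted. $\square$

## 7. CONCLUSIONS

We proved the portfolio theorem of Ohsaka and Yoshida by running the greedy algorithm on the lowest-scoring samples and tracking a single CVaR. The argument uses little about cascades: any $\rho$-approximation for sums of sampled $[0,1]$-valued objectives over a finite family yields CVaR at least $\rho\gamma^*-\epsilon$ in the same way. We have not tried to optimize the powers of $1/\alpha$ and $1/\epsilon$ in the running time.
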